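\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vc}{\mathbf{c}}\newcommand{\vd}{\mathbf{d}}
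\newcommand{\ve}{\mathbf{e}}\newcommand{\vs}{\mathbf{s}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\T}{\mathsf{T}}\newcommand{\Pn}{\mathbb{P}^n}
\newcommand{\norm}[1]{\lVert#1\rVert}\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\NME}{\mathrm{NME}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Complexity of Positive Definite Solutions to Nonlinear Matrix Equations}
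\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of computing a symmetric positive definite (SPD) solution of $\bX\pm\bA^\T\bX^p\bA=\bQ$, with $\bA$ invertible and $\bQ$ SPD, for every rational exponent $p$. Residual minimization on the SPD manifold treats these equations alike, but they fall into three different classes. With the plus sign, deciding solvability is NP-hard for every $p>0$ other than $p=1$. With the minus sign and $p<-1$, a solution always exists, and finding an approximate one is PPAD-complete. All remaining cases can be solved in polynomial time. We also prove that it is NP-hard to decide whether a continuous- or discrete-time algebraic Riccati equation has an SPD solution, even when its quadratic coefficient is one eigenvalue away from being definite. The hardness results hold for polynomially bounded coefficients and inverse-polynomial residuals. Hence, under standard complexity assumptions, no choice of descent directions, step sizes, or random restarts yields a polynomial-time solver for equations as simple as $\bX+\bA^\T\bX^2\bA=\bQ$ or $\bX-\bA^\T\bX^{-2}\bA=\bI$.
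\end{abstract}

\section{Introduction}\label{intro}
Many problems in control, filtering, and network theory lead to a nonlinear matrix equation (NME) $\cG(\bX)=\zero$ whose unknown must lie in the set $\Pn$ of $n\times n$ symmetric positive definite (SPD) matrices. Darmwal and Rajawat \cite{darmwal2026} recently gave a single method for a broad class of such equations. Their rank-one Riemannian subspace descent (R1RSD) algorithm addresses
\begin{align}
\min_{\bX\in\Pn} f(\bX):=\norm{\cG(\bX)}_F^2 \label{residual}
\end{align}
at a cost of $\cO(n^2\log n)$ flops per iteration. Without convexity, its guarantee is approximate stationarity. When the residual stays large, the suggested remedy is a random restart.

In this work, we ask for which equations this strategy, or any other, can succeed in polynomial time. The form of the equation is fixed, and only its coefficient matrices are given as input. The hardness of general polynomial systems does not answer this question, since an equation with one nonlinear matrix term offers no evident way to constrain individual entries of $\bX$. We answer it for the classical family
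\begin{align}
\cG(\bX):=\bX+\sigma\bA^\T\bX^p\bA-\bQ=\zero,\qquad \bX\in\Pn, \tag{$\mathcal{P}_{\sigma,p}$}\label{nme}
\end{align}
where $\sigma=\pm1$, $p$ is rational, $\bA$ is invertible, and $\bQ\in\Pn$. Taking $\bX^s$ as the unknown shows that the family also covers $\bX^s\pm\bA^\T\bX^t\bA=\bQ$, with $p=t/s$. The case $(\sigma,p)=(1,-1)$ is one of the three benchmarks in \cite{darmwal2026}. We also treat the other two, the continuous- and discrete-time algebraic Riccati equations (CARE and DARE). Our results, collected in Table~\ref{summary}, are the following.
\begin{itemize}
\item For $\sigma=1$ and $0<p\neq1$, it is NP-hard to distinguish solvable instances from those in which every SPD matrix leaves an inverse-polynomial residual.
\item For $\sigma=-1$ and $p<-1$, finding a matrix with small residual is PPAD-complete, and thus equivalent to finding a Nash equilibrium of a bimatrix game. This remains true for $\bQ=\bI$.
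\item Every other case of \eqref{nme} can be solved in time polynomial in the input size and the number of digits of accuracy.
\item Deciding whether a CARE or DARE with symmetric weights has an SPD solution is NP-hard. For the CARE, one negative eigenvalue in the quadratic coefficient suffices.
\end{itemize}
The main difficulty in the reductions is to exclude unintended solutions. A scalar system is easily placed on the diagonal of $\bX$, but the matrix equation may then have non-diagonal solutions that carry no information. For \eqref{nme}, we use a spectral argument to force a block of every approximate solution to nearly commute with a fixed orthogonal matrix. That matrix is chosen so that only diagonal symmetric matrices commute with it.

\subsection{Related Work}
The case $p=-1$ is well understood. Solvability is characterized in \cite{engwerda1993} for $\sigma=1$, existence and uniqueness are proved in \cite{ferrante1996} for $\sigma=-1$, and fixed-point and Newton iterations are analyzed in \cite{guo1999}. Other exponents have been studied through monotone iterations and contraction principles \cite{hasanov2005,cai2009,lim2009}. Our polynomial-time result rests on the same order structure and is included to complete the classification.

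Much less is known in the two remaining regions. For $\bX-\bA^\T\bX^{-2}\bA=\bI$, a solution exists for every $\bA$, but the convergence results for the basic iterations require extra conditions \cite{zhang2005}. For $\bX^s+\bA^\T\bX^t\bA=\bQ$ with $s,t>0$, the iterations in \cite{jia2009,meng2016} likewise come with conditions on the coefficients. Our results show that no efficient method can dispense with all such conditions, under standard assumptions. For Riccati equations with an indefinite quadratic term, algorithms such as \cite{lanzon2008} target the stabilizing solution, which is unique when it exists. Problem \eqref{residual} accepts any SPD solution, and this turns out to change the complexity. Many problems in robust control are NP-hard \cite{blondel2000}, but we are not aware of an earlier hardness result for \eqref{nme} or for SPD solvability of a single CARE or DARE.

Several ingredients come from earlier work. The correspondence between Riccati solutions and Lagrangian invariant subspaces is classical \cite{lancaster1995}. Encoding combinatorial problems in the nonsingularity or definiteness of a family of matrices goes back to \cite{poljak1993,nemirovskii1993}. Our PPAD reduction starts from the Pure-Circuit problem \cite{deligkas2022} and passes through a cubic system. That system is a smooth relative of threshold games \cite{papadimitriou2021}, and it has the form of the canonical model for weakly coupled cusp singularities \cite{hoppensteadt1997}.

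\begin{table}[h]
\centering
\caption{Complexity of finding an SPD solution}\label{summary}
\begin{tabular}{llll}
\toprule
Equation & Range & Complexity & Result\\
\midrule
$\bX+\bA^\T\bX^p\bA=\bQ$ & $p\leq0$ or $p=1$ & polynomial & Thm.~\ref{thm:poly}\\
 & $p>0$, $p\neq1$ & NP-hard & Thm.~\ref{thm:np}\\
$\bX-\bA^\T\bX^p\bA=\bQ$ & $p\geq-1$ & polynomial & Thm.~\ref{thm:poly}\\
 & $p<-1$ & PPAD-complete & Thm.~\ref{thm:ppad}\\
CARE, DARE & symmetric weights & NP-hard & Thm.~\ref{thm:are}\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Background}
This section fixes the computational problem and lists the standard results that we use.

\subsection{Notation}
Matrices and vectors are set in boldface. The real symmetric $n\times n$ matrices form the set $\mathbb{S}^n$, ordered by the Loewner order $\preceq$. Monotonicity and concavity of matrix maps refer to this order. We write $\norm{\cdot}$ for the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, $\one$ for the all-ones vector, and $\bM[S]$ for the principal submatrix indexed by $S$. We abbreviate $\hat{\bM}:=\bM\otimes\bI_2$. The divided difference of a scalar function is $\phi[x,y]$, with $\phi[x,x]=\phi'(x)$.

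In a matrix identity, $\cO(\delta)$ denotes a matrix of spectral norm at most $C\delta$, where $C$ depends only on $p$. In every reduction the source instance is assumed to be sufficiently large, since smaller ones can be solved by enumeration.

\subsection{Background on matrix functions and complexity}
\begin{definition}[\textbf{The problem $\NME(\sigma,p)$}]
The input consists of a rational invertible $\bA$, a rational $\bQ\in\Pn$, and an integer $N\geq2$, written in binary, that bounds the norms of $\bA$, $\bA^{-1}$, $\bQ$, and $\bQ^{-1}$. The output is either a rational $\bX\in\Pn$ with $\norm{\cG(\bX)}_F\leq1/N$, or a correct statement that \eqref{nme} has no solution.
\end{definition}
Our algorithms run in time polynomial in the input length, and hence in $\log N$. Our hard instances have $N=n^{\cO(1)}$. We use the following facts.
\begin{itemize}
\item[(F1)] For $0<r\leq1$ and $\bC\succeq\zero$, the maps $\bX^r$, $-\bX^{-r}$, and $(\bC+\bX^{-1})^{-1}$ are monotone and concave on $\Pn$. Moreover, $\norm{\bX^r-\bY^r}\leq\norm{\bX-\bY}^r$ for $\bX,\bY\succeq\zero$ \cite[Chs.~V, X]{bhatia1997}.
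\item[(F2)] On the box $\cB=\{\bX:\ell\bI\preceq\bX\preceq L\bI\}$ with $\ell>0$, Cauchy's integral formula bounds the first two derivatives of $\bX\mapsto\bX^p$, in spectral norm, by a polynomial in $L$ and $1/\ell$ that does not depend on $n$. The map can be evaluated to any number of digits in polynomial time.
\item[(F3)] A convex Lipschitz function on $\cB$ that can be evaluated in this sense can be minimized to additive accuracy $\eta$ by the ellipsoid method. The dependence on $L$, $1/\ell$, $1/\eta$, and the Lipschitz constant is polylogarithmic \cite[Sec.~4.3]{grotschel1988}.
\item[(F4)] Consider self-maps of a cube that can be evaluated in the same sense and whose Lipschitz constants have polynomial bit length. Finding a point that is moved by at most a given $\eta$ belongs to the class PPAD \cite{papadimitriou1994,etessami2010}.
\end{itemize}
Finally, for $p\neq0$ the substitution $\bY=\bX^p$ exchanges the exponents $p$ and $1/p$:
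\begin{align}
\sigma\bA^{-\T}\cG(\bX)\bA^{-1}=\bY+\sigma\bA^{-\T}\bY^{1/p}\bA^{-1}-\sigma\bA^{-\T}\bQ\bA^{-1}. \label{dual}
\end{align}

\section{Polynomial-time algorithm}
In this section, we replace \eqref{residual} by a convex problem. This is possible whenever the equation can be written in terms of a monotone concave map.

\begin{lemma}\label{lem:convex}
Let $\Phi:\cB\to\mathbb{S}^n$ be monotone and concave, with a fixed point in $\cB$ and with $\Phi(L\bI)\preceq(L-1)\bI$. For $0<\eta\leq1$, define the convex function
\begin{align*}
J(\bX)=-\tr\bX+\frac{nL+1}{\eta}\,v(\bX),\qquad v(\bX)=\max\{0,\lambda_{\max}(\bX-\Phi(\bX))\}.
\end{align*}
If $\bX\in\cB$ minimizes $J$ to within $\eta$, then $\norm{\Phi(\bX)-\bX}\leq2\eta$.
\end{lemma}
\begin{proof}
Comparison with the fixed point gives $J(\bX)\leq\eta$, so $v(\bX)\leq\eta$. Let $\bX'=\Phi(\bX)+v(\bX)\bI$. Then $\bX\preceq\bX'\preceq L\bI$, and monotonicity gives $\bX'-\Phi(\bX')\preceq v(\bX)\bI$. Hence $J(\bX')\leq J(\bX)-\tr(\bX'-\bX)$, which forces $\norm{\bX'-\bX}\leq\tr(\bX'-\bX)\leq\eta$.
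\end{proof}

\begin{theorem}\label{thm:poly}
$\NME(\sigma,p)$ is solvable in polynomial time if $\sigma=1$ and $p\in(-\infty,0]\cup\{1\}$, or if $\sigma=-1$ and $p\geq-1$.
\end{theorem}
\begin{proof}
It suffices to produce a matrix with residual $(nN)^{\cO(1)}\eta$ whenever a solution exists. We then choose $\eta$ to make this at most $1/(2N)$, evaluate the residual, and report unsolvability if the test fails. In the first three cases we apply Lemma~\ref{lem:convex} and (F3), with $L,1/\ell=N^{\cO(1)}$.

\emph{Case $\sigma=1$, $p<0$.} By \eqref{dual} we may assume $p\geq-1$. Take $\Phi(\bX)=\bQ-\bA^\T\bX^p\bA$ and $L=N+1$. A solution satisfies $\bX\preceq\bQ$ and $\bX^p\preceq\bA^{-\T}\bQ\bA^{-1}$, so $\bX\succeq N^{3/p}\bI$.

\emph{Case $\sigma=-1$, $0<p\neq1$.} For $p<1$, take $\Phi(\bX)=\bQ+\bA^\T\bX^p\bA$. For $p>1$, use the unknown $\bY=\bX^p$ and take $\Phi(\bY)=\bA^{-\T}(\bY^{1/p}-\bQ)\bA^{-1}$. With $r=\min\{p,1/p\}$, we have $\Phi(x\bI)\preceq(N+N^2x^r)\bI\preceq(x-1)\bI$ for all $x\geq L:=\lceil(3N^2)^{1/(1-r)}\rceil$. Thus every fixed point has norm below $L$. The lower bound follows from $\bX\succeq\bQ$.

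\emph{Case $\sigma=-1$, $-1\leq p<0$.} Let $\Psi(\bX)=\bQ+\bA^\T\bX^p\bA$, $\ell=1/N$, and $L=N^3+N+1$, so that $\Psi$ maps $\cB$ into itself. By (F1), $\Psi(\bX)^{-1}=(\bQ+(\bA^{-1}\bX^{-p}\bA^{-\T})^{-1})^{-1}$ is monotone and concave, and hence so is $\Phi=\Psi\circ\Psi$. It remains to pass from an approximate fixed point of $\Phi$ to one of $\Psi$.

Let $d(\bX,\bY)$ be the least $s\geq0$ with $\bX\preceq(1+s)\bY$ and $\bY\preceq(1+s)\bX$. On $\cB$ we have $\bA^\T\bY^p\bA\preceq N^4\bQ$, so for this $s$,
\begin{align*}
\Psi(\bX)\preceq\Psi(\bY)+s\bA^\T\bY^p\bA\preceq(1+\theta s)\Psi(\bY),\qquad\theta=N^4/(1+N^4).
\end{align*}
Thus $\Psi$ contracts $d$ by the factor $\theta$. If $\norm{\Phi(\bX)-\bX}\leq2\eta$, then $s=d(\bX,\Psi(\bX))\leq NL$ satisfies $1+s\leq(1+2N\eta)(1+\theta s)$. This gives $s\leq N^{\cO(1)}\eta$.

\emph{Linear cases.} For $p=0$ the only candidate is $\bQ-\sigma\bA^\T\bA$. For $p=1$ and $\sigma=1$, solutions satisfy $\bX\preceq\bQ$, and we minimize the convex function $\norm{\cG(\bX)}_F$ over $\eta\bI\preceq\bX\preceq(N+1)\bI$. For $p=1$ and $\sigma=-1$, an SPD solution forces the spectral radius of $\bA$ below one. The linear system is then nonsingular and can be solved exactly.
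\end{proof}

\section{Hardness Analysis}
In this section, we show that every case omitted from Thm.~\ref{thm:poly} is hard. Both reductions use the orthogonal matrix $\bR=\diag(\bR_1,\ldots,\bR_m)$, where $\bR_k$ is the plane rotation by $\theta_k=2\arctan(k/2m)$. Its entries are rational. For $\bY\in\mathbb{S}^{2m}$ with $2\times2$ blocks $\bY_{ij}$, let
\begin{align*}
\pi_i(\bY)=\tfrac12\tr\bY_{ii},\qquad\bar{\bY}=\diag(\pi_1(\bY),\ldots,\pi_m(\bY))\otimes\bI_2.
\end{align*}
Note that $\pi_i(\bR^\T\bY\bR)=\pi_i(\bY)$. We begin by showing that a matrix that nearly commutes with $\bR$ is nearly diagonal.

\begin{lemma}\label{lem:rot}
For $i\neq j$ and $\bT\in\mathbb{R}^{2\times2}$, it holds that $\norm{\bT-\bR_i^\T\bT\bR_j}_F\geq\norm{\bT}_F/(2m)$. For $\bY\in\mathbb{S}^{2m}$, it holds that $\norm{\bY-\bar{\bY}}\leq3m^2\norm{\bY-\bR^\T\bY\bR}$.
\end{lemma}
\begin{proof}
The space $\mathbb{R}^{2\times2}$ is the orthogonal sum of the span of the rotations and the plane of traceless symmetric matrices. The map $\bT\mapsto\bR_i^\T\bT\bR_j$ rotates these planes by $\abs{\theta_i-\theta_j}$ and $\theta_i+\theta_j$, respectively. Each nonzero angle $\alpha$ of this form lies in $[4/(5m),\pi]$, so $2\sin(\alpha/2)\geq2\alpha/\pi\geq1/(2m)$. This proves the first claim, and also proves it for $i=j$ when $\bT$ is traceless and symmetric. Summing over blocks gives $\norm{\bY-\bar{\bY}}_F\leq2m\norm{\bY-\bR^\T\bY\bR}_F$, which implies the second claim.
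\end{proof}

\subsection{Equations with the plus sign and a positive exponent}
Fix $0<p<1$. We first construct an equation with exactly $2^m$ SPD solutions, and then use the SPD constraint to select among them. On $[0,5/4]$, consider
\begin{align*}
g(x)=1-\gamma(1-x^p/2)^p,\qquad g'(x)=\tfrac12\gamma p^2(x-x^{p+1}/2)^{p-1}.
\end{align*}
For $\gamma>0$, the function $g$ is increasing and less than one, and it is strictly concave on $[0,1]$. For $\gamma=1$ we have $g(0)=0$ and $g'(0+)=\infty$, so $g(x)>x$ at some point. This persists for $\gamma$ in an interval $(1,\gamma_0)$, where also $g(0)<0$. For such $\gamma$, the function $g$ has exactly two fixed points $0<u_0<u_1<1$, and $g'(u_0)>1>g'(u_1)>0$.

Choose a positive integer $b$ and a rational $c>0$ with
\begin{align}
\gamma:=c^2(2b^2)^p\in(1,\gamma_0),\qquad bc\,(b^2/2)^{p-1}\leq\tfrac12. \label{bc}
\end{align}
Under the first condition, the left side of the second is $\cO(b^{p-1})$, so any large $b$ will do. Put $v_j=b^2(2-u_j^p)$, so that $b^2<v_1<v_0<2b^2$ and $u_j+c^2v_j^p=1$. These are algebraic constants depending only on $p$. Define
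\begin{align*}
\bA_0=\mat{\zero&b\bI\\c\bR&\zero},\qquad\bQ_0=\mat{\bI&\zero\\\zero&2b^2\bI},\qquad\cG_0(\bX)=\bX+\bA_0^\T\bX^p\bA_0-\bQ_0.
\end{align*}
For $\vs\in\{0,1\}^m$, let $\bD_{\vs}=\diag(u_{s_1},\ldots,u_{s_m},v_{s_1},\ldots,v_{s_m})$. Then $\cG_0(\hat{\bD}_{\vs})=\zero$. The next lemma, proved in Appendix~\ref{app:rigid}, states that there are no other solutions, even approximately, and that these are nondegenerate.

\begin{lemma}\label{lem:rigid}
(a) If $\bX\in\mathbb{P}^{4m}$ and $\norm{\cG_0(\bX)}\leq\delta\leq m^{-3/p}$, then $\bX=\hat{\bD}_{\vs}+\cO(m^2\delta^p)$ for some $\vs$. (b) The derivative $\cJ_{\vs}$ of $\cG_0$ at $\hat{\bD}_{\vs}$ is invertible, and $\norm{\cJ_{\vs}^{-1}(\bE)}=\cO(m^2)\norm{\bE}$ for $\bE\in\mathbb{S}^{4m}$.
\end{lemma}

Now take a graph on $m$ vertices with adjacency matrix $\bW$, and an integer $0\leq k\leq m^2$. Let $\nu(\vs)$ count the edges whose endpoints receive the same label under $\vs$. Deciding whether $\nu(\vs)\leq k$ for some $\vs$ is the NP-complete maximum cut problem \cite{garey1979}.

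\begin{lemma}\label{lem:select}
One can compute in polynomial time a rational symmetric $\bM=\diag(u_0\bI_m,v_1\bI_m)+\cO(m^{-6})$ such that, for all $\vs$,
\begin{align}
\lambda_{\min}(\bD_{\vs}-\bM)=m^{-11}\big(2k+1-2\nu(\vs)\big)+\cO(m^{-12}). \label{select}
\end{align}
\end{lemma}
\begin{proof}
We use a standard perturbation bound. Let $\bP\succeq\zero$ be singular with nonzero eigenvalues at least $\alpha$. Let $\bE$ be symmetric with $\norm{\bE}\leq\alpha/4$, and let $\mu$ be the least eigenvalue of its compression to $\ker\bP$. Then
\begin{align}
\mu-2\norm{\bE}^2/\alpha\leq\lambda_{\min}(\bP+\bE)\leq\mu. \label{pert}
\end{align}
Indeed, a unit vector $\vx$ at distance $t$ from $\ker\bP$ satisfies $\vx^\T(\bP+\bE-\mu\bI)\vx\geq\alpha t^2/2-2\norm{\bE}t$.

Let $\bM$ approximate $\diag(u_0\bI,v_1\bI)-m^{-6}\bK$ to within $m^{-12}$, where
\begin{align*}
\bK=\bI_{2m}-\tfrac1m\one\one^\T+m^{-4}\left(\tfrac{2k+1}{m}\bI_{2m}-\diag(\bW,\bW)\right)=\cO(1).
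\end{align*}
The diagonal matrix $\bD_{\vs}-\diag(u_0\bI,v_1\bI)$ vanishes on $S=\{i:s_i=0\}\cup\{m+i:s_i=1\}$, and its other diagonal entries are positive constants. By \eqref{pert}, $\lambda_{\min}(\bD_{\vs}-\bM)=m^{-6}\lambda_{\min}(\bK[S])+\cO(m^{-12})$. Since $\abs{S}=m$, the matrix $\bK[S]$ is an $\cO(m^{-3})$ perturbation of the orthogonal projector whose kernel is spanned by $\one$. The entries of $\diag(\bW,\bW)[S]$ sum to $2\nu(\vs)$. A second application of \eqref{pert} gives $\lambda_{\min}(\bK[S])=m^{-5}(2k+1-2\nu(\vs))+\cO(m^{-6})$.
\end{proof}

\begin{theorem}\label{thm:np}
Let $\sigma=1$ and $0<p\neq1$. It is NP-hard to distinguish instances that have an SPD solution from those with $\norm{\cG(\bX)}_F>2/N$ for all $\bX\in\Pn$, even when $N=n^{\cO(1)}$. In particular, $\NME(1,p)$ is NP-hard.
\end{theorem}
\begin{proof}
First let $p<1$. Put $n=8m$, $\varepsilon=m^{-\lceil15/p^2\rceil}$, $N=\varepsilon^{-7}$, and
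\begin{align*}
\bA=\mat{\bA_0&\zero\\\zero&\varepsilon^3\bI},\qquad
\bQ=\mat{\bQ_0&\varepsilon\hat{\bM}\\\varepsilon\hat{\bM}&\varepsilon^2\hat{\bM}},\qquad
\bX=\mat{\bX_1&\varepsilon\bX_2\\\varepsilon\bX_2^\T&\varepsilon^2\bX_3}.
\end{align*}
Both $\hat{\bM}$ and the Schur complement $\bQ_0-\hat{\bM}$ are bounded below by a constant multiple of $\bI$. Hence $\bQ\succ\zero$, $\bQ^{-1}=\cO(\varepsilon^{-2})$, and $\bA^{-1}=\cO(\varepsilon^{-3})$. Let $\tilde{\bX}$ denote $\bX$ with the factors of $\varepsilon$ removed, so that $\bX\succ\zero$ if and only if $\tilde{\bX}\succ\zero$. For SPD $\bX=\cO(1)$, the blocks of $\cG(\bX)$ satisfy
\begin{align}
\cG_{12}=\varepsilon(\bX_2-\hat{\bM})+\cO(\varepsilon^3),\qquad\cG_{22}=\varepsilon^2(\bX_3-\hat{\bM})+\cO(\varepsilon^6). \label{offblocks}
\end{align}
If also $\bX_2,\bX_3=\cO(1)$, then $\bX=\diag(\bX_1,\zero)+\cO(\varepsilon)$, and (F1) gives
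\begin{align}
\cG_{11}=\cG_0(\bX_1)+\cO(\varepsilon^p). \label{topblock}
\end{align}

Suppose that $\bX\succ\zero$ and $\norm{\cG(\bX)}\leq\varepsilon^3$. Then $\bX\preceq\bQ+\bI$, so \eqref{offblocks} gives $\bX_2,\bX_3=\hat{\bM}+\cO(\varepsilon)$. By \eqref{topblock} and Lemma~\ref{lem:rigid}(a), there is an $\vs$ with $\bX_1-\hat{\bD}_{\vs}=\cO(m^2\varepsilon^{p^2})=\cO(m^{-13})$. Testing $\tilde{\bX}\succ\zero$ on vectors $(\vx,-\vx)$ yields $\lambda_{\min}(\bD_{\vs}-\bM)\geq-\cO(m^{-13})$. By \eqref{select}, $\nu(\vs)\leq k$.

Conversely, suppose that $\nu(\vs)\leq k$. Consider the compact convex set of triples $(\bX_1,\bX_2,\bX_3)$, with $\bX_1$ and $\bX_3$ symmetric, whose components are within $r=m^{-12}$ of $(\hat{\bD}_{\vs},\hat{\bM},\hat{\bM})$. At its center, the quadratic form of $\tilde{\bX}$ is
\begin{align*}
\vx^\T(\hat{\bD}_{\vs}-\hat{\bM})\vx+(\vx+\vz)^\T\hat{\bM}(\vx+\vz)\geq\Omega(m^{-11})(\norm{\vx}^2+\norm{\vz}^2).
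\end{align*}
Hence $\bX\succ\zero$ throughout the set. By \eqref{offblocks}, \eqref{topblock}, (F2), and Lemma~\ref{lem:rigid}(b), the continuous map
\begin{align*}
(\bX_1,\bX_2,\bX_3)\mapsto\big(\bX_1-\cJ_{\vs}^{-1}(\cG_{11}),\ \bX_2-\varepsilon^{-1}\cG_{12},\ \bX_3-\varepsilon^{-2}\cG_{22}\big)
\end{align*}
takes values within $\cO(m^2(r^2+\varepsilon^p))=\cO(m^{-13})$ of the center. It therefore maps the set into itself. Brouwer's theorem gives a fixed point, which is an exact SPD solution.

For $p>1$, construct the instance for the exponent $1/p$ and transform it by \eqref{dual}. The new coefficients are rational, and they and their inverses are $\cO(\varepsilon^{-6})$. Solutions correspond bijectively, and residuals shrink by at most the factor $\norm{\bA}^2=\cO(1)$.
\end{proof}

\subsection{Equations with the minus sign and an exponent below $-1$}
Now let $\sigma=-1$ and $p=-q$ with $q>1$. A solution always exists, so we must show that every approximate solution reveals the answer to a hard search problem. We use the following scalar system.

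\begin{lemma}\label{lem:cubic}
There is a constant $\delta_0>0$ for which the following problem is PPAD-hard. Given $\vc\in\{0,\pm\frac12,-1\}^m$ and $\bW\in\{0,1\}^{m\times m}$, with zero diagonal and at most two ones in each row and column, find $\vy\in\mathbb{R}^m$ that satisfies each of the equations
\begin{align}
y_i^3=c_i-\textstyle\sum_jW_{ji}y_j,\qquad i=1,\ldots,m, \label{cubic}
\end{align}
to within $\delta_0$.
\end{lemma}
\begin{proof}
A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ on the nodes of a circuit that may have cycles. Each node is the output of exactly one gate, and the nodes of a gate are distinct. A NOT gate negates an input in $\{0,1\}$. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if it lies in $\{0,1\}$. There are no other constraints. The problem is PPAD-complete even if each node is the input of exactly one gate \cite[Cor.~2.3]{deligkas2022}.

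Give each node $w$ a chain of variables with equations $y_{w,1}^3=t_w$ and $y_{w,j+1}^3=-y_{w,j}$, and call its last variable $z_w$. For the output of a NOT gate with input $u$, use three variables and $t_w=-z_u$. For the output of a NOR gate with inputs $u,v$, use three variables and $t_w=-1-z_u-z_v$. For the two outputs of a PURIFY gate with input $u$, use four variables each, with $t_w=\frac12-z_u$ and $t_w=-\frac12-z_u$, respectively. This system has the required form.

If $\delta_0\leq1$, then $\mu=\max_i\abs{y_i}$ satisfies $\mu^3\leq2+2\mu$, so $\mu\leq2$ and $\abs{t_w}\leq5$. Without errors, the two kinds of chain give $z_w=t_w^{1/27}$ and $z_w=-t_w^{1/81}$. We have $5^{1/27}<1.1$ and $0.4^{1/27}>0.9$, and the cube root is uniformly continuous. So for a small absolute $\delta_0$, we always have $\abs{z_w}\leq1.1$, and $\abs{z_w}\geq0.9$ with the error-free sign whenever $\abs{t_w}\geq0.4$.

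Decode $z_w\geq0.9$ as $1$, $z_w\leq-0.9$ as $0$, and anything else as $\bot$. Whenever a gate prescribes an output, $\abs{t_w}\geq0.4$ and the sign produces that output. The two values of $t_w$ at a PURIFY gate differ by one, so at least one output lies in $\{0,1\}$.
\end{proof}

We obtain \eqref{cubic} from a $2\times2$ matrix function that is increasing in one direction and decreasing in another. This is impossible for $q\leq1$ by (F1). The proof for $q>1$ is in Appendix~\ref{app:cusp}.

\begin{lemma}\label{lem:cusp}
There exist $\bZ\in\mathbb{P}^2$, numbers $w_0,\kappa>0$, and linearly independent $\vb,\vd\in\mathbb{R}^2$, all algebraic, with the following properties. For $y\geq-w_0$, let $\bF(y)=(\bZ+(w_0+y)\ve_2\ve_2^\T)^{-q}$ and $\bDe(y)=\bF(y)-\bF(0)$. Then $\vb^\T\bF(0)\vb<w_0$, and near $y=0$,
\begin{align*}
\psi(y)&:=\vb^\T\bDe(y)\vb=y-\kappa y^3+\cO(y^4),\\
\chi(y)&:=\vb^\T\bDe(y)\vd=\cO(y^2),\\
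\omega(y)&:=\vd^\T\bDe(y)\vd=-\kappa y+\cO(y^2).
\end{align*}
Moreover, $\abs{\psi(y)}<\abs{y}$ for all nonzero $y\geq-w_0$.
\end{lemma}

\begin{theorem}\label{thm:ppad}
For $p<-1$, the problem $\NME(-1,p)$ is PPAD-complete. It remains PPAD-hard when $N=n^{\cO(1)}$ and $\bQ=\bI$.
\end{theorem}
\begin{proof}
\emph{Membership.} Let $\bY_+$ be the Frobenius projection of $\bY$ onto the positive semidefinite cone. The map $\bY\mapsto\bA^\T(\bQ+\bY_+)^{-q}\bA$ sends the cube of symmetric matrices with entries bounded by $\lceil N^{2+q}\rceil$ into itself, and it satisfies the hypotheses of (F4). Its values are positive semidefinite, and the projection is nonexpansive. So if it moves $\bY$ by at most $\eta$ in Frobenius norm, then $\bQ+\bY_+$ has residual at most $\eta$. Rounding gives a rational output.

\emph{Construction.} Given \eqref{cubic}, let $n=4m$ and $\varepsilon=m^{-2}$. Note that $\norm{\hat{\bW}}\leq2$. With $\bI=\bI_{2m}$ and $\bD=\diag(\vc)$, define
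\begin{gather*}
\bB=\vb\otimes\bR+\varepsilon\,\vd\otimes\hat{\bW},\qquad\bC=\ve_2\otimes\bI,\qquad\bX_0=\bZ\otimes\bI+w_0\bC\bC^\T,\\
\bP=w_0\bI-\bB^\T\bX_0^{-q}\bB+\kappa\varepsilon^3\hat{\bD},\qquad
\bQ=\bZ\otimes\bI+\bC\bP\bC^\T,\qquad
\bA=\mat{\varepsilon^4\,\vd\otimes\bI&\bB}.
\end{gather*}
We have $\bP=(w_0-\vb^\T\bF(0)\vb)\bI+\cO(\varepsilon)\succ\zero$, so $\bQ\succeq\bZ\otimes\bI$. Since $\vb$ and $\vd$ are independent, $\bA^{-1}=\cO(\varepsilon^{-4})$. The instance consists of rational approximations of $\bA$ and $\bQ$ to within $\varepsilon^5$, with $N=\varepsilon^{-5}$.

\emph{Reduced equation.} Let $\bX$ be any valid output. Then $\bX\succeq\bQ-2\varepsilon^5\bI_n$, so $\bX^{-1}=\cO(1)$, and the equation gives $\bX=\cO(1)$. Since $\bA=\bB\bC^\T+\cO(\varepsilon^4)$, the matrix $\bX$ is within $\cO(\varepsilon^4)$ of
\begin{align*}
\bX':=\bQ+\bC\bB^\T\bX^{-q}\bB\bC^\T=\bX_0+\bC\bY\bC^\T,\qquad
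\bY:=\bB^\T(\bX^{-q}-\bX_0^{-q})\bB+\kappa\varepsilon^3\hat{\bD}.
\end{align*}
Here $\bY\succeq\bP-w_0\bI\succeq-w_0\bI$, and $r:=\norm{\bY}\leq r_0$ for a constant $r_0$. By (F2), replacing $\bX$ by $\bX'$ in the formula for $\bY$ costs $\cO(\varepsilon^4)$. Diagonalizing $\bY$ shows that the four blocks of $(\bX')^{-q}-\bX_0^{-q}$ are the four entries of $\bDe$, evaluated at $\bY$. Therefore
\begin{align}
\bY=\bR^\T\psi(\bY)\bR+\varepsilon\big(\bR^\T\chi(\bY)\hat{\bW}+\hat{\bW}^\T\chi(\bY)\bR\big)+\varepsilon^2\hat{\bW}^\T\omega(\bY)\hat{\bW}+\kappa\varepsilon^3\hat{\bD}+\cO(\varepsilon^4). \label{reduced}
\end{align}

\emph{Localization.} By Lemma~\ref{lem:cusp} and compactness, $\abs{\psi(y)}\leq\abs{y}-\kappa'\abs{y}^3$ on $[-w_0,r_0]$ for a constant $\kappa'>0$. We take $\kappa'\leq1/(3r_0^2)$, so that $x-\kappa'x^3$ increases on $[0,r_0]$ and $\norm{\psi(\bY)}\leq r-\kappa'r^3$. Taking norms in \eqref{reduced} gives $\kappa'r^3=\cO(\varepsilon r^2+\varepsilon^2r+\varepsilon^3)$, and hence $r=\cO(\varepsilon)$. With $\chi_2=\chi''(0)/2$, Taylor expansion now yields
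\begin{align}
\bY-\bR^\T\bY\bR=-\kappa\bR^\T\bY^3\bR+\varepsilon\chi_2\big(\bR^\T\bY^2\hat{\bW}+\hat{\bW}^\T\bY^2\bR\big)-\kappa\varepsilon^2\hat{\bW}^\T\bY\hat{\bW}+\kappa\varepsilon^3\hat{\bD}+\cO(\varepsilon^4). \label{expanded}
\end{align}

\emph{Decoding.} The right side of \eqref{expanded} is $\cO(\varepsilon^3)$, so Lemma~\ref{lem:rot} gives $\bY-\bar{\bY}=\cO(m^2\varepsilon^3)=\cO(\varepsilon^2)$. We may thus replace $\bY$ by $\bar{\bY}$ on the right at a further cost of $\cO(\varepsilon^4)$. Put $y_i=\pi_i(\bY)/\varepsilon$ and apply $\pi_i$. The left side vanishes, and so does the term containing $\chi_2$, because $W_{ii}=0$. Using $W_{ji}^2=W_{ji}$ and dividing by $\kappa\varepsilon^3$, we obtain
\begin{align*}
0=-y_i^3-\textstyle\sum_jW_{ji}y_j+c_i+\cO(\varepsilon).
\end{align*}
The numbers $y_i$ can be read from the diagonal of $\bX$ to within $\cO(\varepsilon^3)$. Lemma~\ref{lem:cubic} now gives PPAD-hardness.

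\emph{Identity right-hand side.} Given such an instance $(\bA,\bQ,N)$, consider the equation of size $2n$ with right-hand side $\bI$ and coefficient
\begin{align*}
\mat{N^{(1+q)/2}\bA&\zero\\(N\bQ-\bI)^{1/2}&\eta\bI}.
\end{align*}
An SPD matrix with residual at most $\eta\leq\frac12$ is bounded below by $\bI/2$. Up to an error $N^{\cO(1)}\eta$, it therefore has the form $\diag(N\bX,\bI)$, and by (F2) its first block equation gives $\norm{\cG(\bX)}_F\leq N^{\cO(1)}\eta$. It suffices to take $\eta$ inverse-polynomially small and to round the coefficient to a finer inverse-polynomial accuracy.
\end{proof}

Observe that the threshold $p=-1$ is sharp. The equation is solvable for every $p<0$, but it becomes hard as soon as $\bX\mapsto\bX^p$ stops reversing the Loewner order.

\section{Algebraic Riccati equations}
In this section, we consider the other two benchmarks of \cite{darmwal2026}, with rational coefficients and symmetric $\bG$, $\bH$, and $\bQ$:
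\begin{align}
\cG(\bX)&=\bA^\T\bX+\bX\bA-\bX\bG\bX+\bH&&\text{(CARE)},\label{care}\\
\cG(\bX)&=\bX-\bA^\T\bX(\bI+\bG\bX)^{-1}\bA-\bQ&&\text{(DARE)}.\label{dare}
\end{align}
In \eqref{dare}, only matrices with $\bI+\bG\bX$ invertible are admitted. If $\bG\succ\zero$, the symmetric solutions of the CARE have a largest element whenever there are any \cite{lancaster1995}, so only one solution has to be tested for definiteness. The next theorem shows the effect of changing the sign of one eigenvalue.

\begin{theorem}\label{thm:are}
For both \eqref{care} and \eqref{dare}, it is NP-hard to distinguish instances that have an SPD solution from those with $\norm{\cG(\bX)}_F>n^{-6}$ for all $\bX\in\Pn$. This holds even if the coefficients have norm $n^{\cO(1)}$ and $\bG$ is invertible, with exactly one negative eigenvalue for the CARE and exactly one positive eigenvalue for the DARE.
\end{theorem}
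\begin{proof}
Let $\bW$ be the adjacency matrix of a graph with an even number $n$ of vertices. Deciding whether there is an independent set of size $n/2$ is NP-complete, since the general problem \cite{garey1979} reduces to it by adding isolated or universal vertices. With $\vu=\one/\sqrt n$, define
\begin{align*}
\bGa=(1+n^{-6})\bI-2\vu\vu^\T-n^{-2}\bW,\qquad\bM=n^6\big(\vu\vu^\T-\tfrac34\bI\big),\qquad\bY=\bX+\bM.
\end{align*}
The matrix $\bGa$ is within $1/n$ of the reflection $\bI-2\vu\vu^\T$.

\emph{Construction.} For the CARE, let $\bLa=\diag(\frac12+i/n^2)_{i=1}^n$ and take $\bG=\bLa\bGa+\bGa\bLa$, $\bA=\bLa-\bG\bM$, and $\bH=\bLa\bM+\bM\bLa-\bM\bG\bM$. Then $\bG=\bGa+\cO(1/n)$ has the stated inertia, and
\begin{align}
\cG(\bX)=\bLa\bY+\bY\bLa-\bY\bG\bY. \label{careY}
\end{align}
For the DARE, let $\bF=\diag(2+i/n^2)_{i=1}^n$, $\bG_0=\bF\bGa\bF-\bGa$, and $\bK=\bI+\bG_0\bM$. Since $\bG_0=3\bGa+\cO(1/n)$, the matrix $\bG=(\bG_0^{-1}+\bM)^{-1}=\bK^{-1}\bG_0$ exists and has the inertia of $\bM$. Take $\bA=\bK^{-1}\bF$ and $\bQ=\bF\bM\bK^{-1}\bF-\bM$. The identities $\bI+\bG_0\bY=\bK(\bI+\bG\bX)$ and $\bY(\bI+\bG_0\bY)^{-1}-\bM\bK^{-1}=\bK^{-\T}\bX(\bI+\bG_0\bY)^{-1}$ give
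\begin{align}
\cG(\bX)=\bY-\bF\bY(\bI+\bG_0\bY)^{-1}\bF. \label{dareY}
\end{align}

\emph{Solvable case.} Let $S$ be independent with $\abs{S}=n/2$, and let $\vw$ be its indicator vector, normalized to unit length. Then $\bGa[S]=((1+n^{-6})\bI-\vw\vw^\T)[S]\succ\zero$. Let $\bY$ be $\bGa[S]^{-1}$ padded with zeros. Substitution shows that \eqref{careY} vanishes. The matrix $\bI+\bG_0\bY$ is block triangular with diagonal blocks $(\bF\bGa\bF)[S]\,\bGa[S]^{-1}$ and $\bI$, so it is invertible and \eqref{dareY} vanishes too. Since $\vu^\T\vw=1/\sqrt2$, the least eigenvalue of $\vw\vw^\T-\vu\vu^\T$ is $-1/\sqrt2$. Hence $\bX=\bY-\bM\succeq n^6(\vw\vw^\T-\vu\vu^\T+\frac34\bI)\succ\zero$.

\emph{Unsolvable case.} Suppose that there is no such set. We first claim that
\begin{align}
\norm{\bGa[S]^{-1}}\leq n^3\qquad\text{for every nonempty }S. \label{minors}
\end{align}
The matrix $\bGa[S]$ has one eigenvalue within $1/n$ of $1-2\abs{S}/n$, and the others are within $1/n$ of one. This settles $\abs{S}\neq n/2$. If $\abs{S}=n/2$, then $S$ contains an edge, and the Rayleigh quotient of $\one$ is at most $n^{-6}-4n^{-3}\leq-n^{-3}$. This proves \eqref{minors}.

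Assume that $\bX\succ\zero$ and $\norm{\cG(\bX)}_F\leq n^{-6}$, and set
\begin{align*}
\bV=\mat{\bI-\bGa\bY\\\bY},\qquad\bE=\mat{\bGa\\-\bI}\cG(\bX),\qquad\bJ=\mat{\zero&\bI\\-\bI&\zero}.
\end{align*}
Direct multiplication gives, for the CARE and the DARE respectively,
\begin{align*}
\bD\bV&=\bV(\bLa-\bG\bY)+\bE,&\bD&=\diag(\bLa,-\bLa),\\
\bD\bV&=\bV(\bI+\bG_0\bY)^{-1}\bF-\bD\bE,&\bD&=\diag(\bF,\bF^{-1}).
\end{align*}
Let $\bPi$ be the orthogonal projector onto the range of $\bV$. Since $\mat{\bI&\bGa}\bV=\bI$, the pseudoinverse of $\bV$ is $\cO(1)$. Thus $\norm{(\bI-\bPi)\bD\bPi}_F=\cO(n^{-6})$, and by symmetry $\norm{\bD\bPi-\bPi\bD}_F=\cO(n^{-6})$. The diagonal entries of $\bD$ are $\Omega(n^{-2})$ apart, so the off-diagonal part of $\bPi$ is $\cO(n^{-4})$. By Weyl's inequality, $\bPi=\bPi_0+\cO(n^{-4})$ for a diagonal projector $\bPi_0$.

Since $\bV^\T\bJ\bV=\zero$ and $\bV$ has rank $n$, we have $\bJ\bPi\bJ^\T=\bI-\bPi$. The integer matrix $\bPi_0$ must satisfy the same identity. Hence $\bPi_0=\diag(\bI-\bP,\bP)$, where $\bP$ is the coordinate projector of some set $S$. The two block rows of $(\bI-\bPi_0)\bV=(\bPi-\bPi_0)\bV$ then give
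\begin{align*}
(\bP\bGa+\bI-\bP)\bY=\bP+\cO\big(n^{-4}(1+\norm{\bY})\big).
\end{align*}
The matrix $\bP\bGa+\bI-\bP$ is block triangular with diagonal blocks $\bGa[S]$ and $\bI$, so its inverse is $\cO(n^3)$ by \eqref{minors}. It follows that $\norm{\bY}=\cO(n^3)$. However, $\bX\succ\zero$ gives $\norm{\bY}\geq\vu^\T\bM\vu=n^6/4$, a contradiction.
\end{proof}

Thm.~\ref{thm:are} does not concern the stabilizing solution, which is determined by one known invariant subspace. The hardness comes from the search among the $2^n$ Lagrangian invariant subspaces that is implicit in \eqref{residual}. We close with the consequences for residual minimization.

\begin{corollary}\label{cor}
Consider the equations of Thms.~\ref{thm:np} and~\ref{thm:are}, with residual tolerances $1/N$ and $n^{-6}$, respectively. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm reaches the tolerance with inverse-polynomial probability on every solvable instance. Unless $\mathrm{P}=\mathrm{NP}$, the infimum of $f$ cannot be approximated within any multiplicative factor in polynomial time.
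\end{corollary}
\begin{proof}
Repeating such an algorithm and checking its outputs would decide the corresponding gap problem with one-sided error. The infimum is zero on one side of the gap and positive on the other.
\end{proof}

The corollary covers R1RSD with polynomially many iterations, restarts, and digits of precision. It is consistent with the convergence theorems of \cite{darmwal2026}, which give stationarity or assume geodesic strong convexity.

\section{Conclusion}
We classified the equations $\bX\pm\bA^\T\bX^p\bA=\bQ$ with invertible $\bA$ as polynomial-time solvable, PPAD-complete, or NP-hard, according to the sign and the exponent. We also showed that SPD solvability of the CARE and the DARE is NP-hard. In the hard cases, cheap iterations and random restarts cannot give an efficient global solver, under standard complexity assumptions. These are worst-case results, and they leave room for good performance on random instances. The polynomial-time results for $\abs{p}>1$ use the invertibility of $\bA$, and we have not determined the complexity of those cases for singular $\bA$.

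\appendices

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
Write $\bX=\mat{\bU&\bZ\\\bZ^\T&\bV}$ with blocks of size $2m$. The $(1,1)$, $(1,2)$, and $(2,2)$ blocks of $\cG_0(\bX)$ are
\begin{align}
\bU+c^2\bR^\T(\bX^p)_{22}\bR-\bI,\qquad\bZ+bc\,\bR^\T(\bX^p)_{21},\qquad\bV+b^2(\bX^p)_{11}-2b^2\bI. \label{blocks}
\end{align}

(a) We may assume $\delta\leq1/4$. Since $\bX\preceq\bQ_0+\delta\bI$, we have $\bU\preceq\frac54\bI$ and, by (F1), $(\bX^p)_{11}\preceq\frac54\bI$. The last block in \eqref{blocks} then gives $\bV\succeq\frac12b^2\bI$. We use the identities
\begin{align*}
\bX^p&=\frac{\sin p\pi}{\pi}\int_0^\infty t^{p-1}\big(\bI-t(\bX+t\bI)^{-1}\big)\,dt,\\
\big((\bX+t\bI)^{-1}\big)_{21}&=-(\bV+t\bI)^{-1}\bZ^\T\big((\bX+t\bI)^{-1}\big)_{11}.
\end{align*}
Together with $\norm{(\bX+t\bI)^{-1}}\leq1/t$, they give
\begin{align*}
\norm{(\bX^p)_{21}}\leq\norm{\bZ}\,\frac{\sin p\pi}{\pi}\int_0^\infty\frac{t^{p-1}}{t+b^2/2}\,dt=(b^2/2)^{p-1}\norm{\bZ}.
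\end{align*}
By \eqref{bc} and the middle block, $\norm{\bZ}\leq2\delta$. Hence $\bX^p=\diag(\bU^p,\bV^p)+\cO(\delta^p)$ by (F1). The other two blocks and (F2) now give
\begin{align}
\bV=b^2(2\bI-\bU^p)+\cO(\delta^p),\qquad\bU=\bR^\T g(\bU)\bR+\cO(\delta^p). \label{UV}
\end{align}
Since $g$ is increasing, the $i$-th ordered eigenvalue of $\bR^\T g(\bU)\bR$ is $g(\lambda_i(\bU))$. Weyl's inequality yields $\abs{g(\lambda_i(\bU))-\lambda_i(\bU)}=\cO(\delta^p)$ for all $i$. The only zeros of $g(x)-x$ on $[0,5/4]$ are $u_0$ and $u_1$, and they are simple. So each eigenvalue of $\bU$ is within $\cO(\delta^p)$ of one of them.

The same estimate gives $g(\bU)=\bU+\cO(\delta^p)$, and thus $\bU-\bR^\T\bU\bR=\cO(\delta^p)$. By Lemma~\ref{lem:rot}, $\bU=\bar{\bU}+\cO(m^2\delta^p)$. By Weyl's inequality again, each $\pi_i(\bU)$ is within $\cO(m^2\delta^p)$ of some $u_{s_i}$. The estimate for $\bV$ follows from \eqref{UV} and (F2).

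(b) Let $\phi(x)=x^p$. At a diagonal matrix $\diag(x_i)$, the derivative of $\bX^p$ multiplies entry $(i,j)$ by $\phi[x_i,x_j]$ \cite[Ch.~V]{bhatia1997}. Hence the linearization of \eqref{blocks} separates $\dot{\bZ}$ from $(\dot{\bU},\dot{\bV})$. Concavity gives $0<\phi[u_i,v_j]\leq\phi[0,v_j]\leq(b^2/2)^{p-1}$. By \eqref{bc}, the operator acting on $\dot{\bZ}$ differs from the identity by at most $1/2$, in the operator norm induced by $\norm{\cdot}_F$.

The remaining equations split into $2\times2$ blocks:
\begin{align*}
\dot{\bU}_{ij}+c^2\phi[v_{s_i},v_{s_j}]\,\bR_i^\T\dot{\bV}_{ij}\bR_j,\qquad\dot{\bV}_{ij}+b^2\phi[u_{s_i},u_{s_j}]\,\dot{\bU}_{ij}.
\end{align*}
Eliminating $\dot{\bV}_{ij}$ and using the chain rule for divided differences leaves the map $\bT\mapsto\bT-g[u_{s_i},u_{s_j}]\,\bR_i^\T\bT\bR_j$. If $s_i=s_j$, the coefficient is a positive constant different from one, so the inverse is $\cO(1)$. If $s_i\neq s_j$, the coefficient is one and $i\neq j$, so the inverse has norm at most $2m$ by Lemma~\ref{lem:rot}. Thus $\norm{\cJ_{\vs}^{-1}(\bE)}_F=\cO(m)\norm{\bE}_F$, which implies the claim. \qed

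\section{Proof of Lemma~\ref{lem:cusp}}\label{app:cusp}
For a small rational $\tau>0$, let $a=\tau^{(q-1)/2}$ and $\beta=\sqrt{\tau a}$. Since $q>1$, we have $a\to0$ as $\tau\to0$. Set
\begin{align*}
\bZ=\mat{\tau&\beta\\\beta&1}\succ\zero,\qquad\vb_0=\tau^{q/2}\mat{1\\1/\beta},\qquad h_\tau(w)=\vb_0^\T(\bZ+w\ve_2\ve_2^\T)^{-q}\vb_0.
\end{align*}
For $w\geq0$, let $t$ be the positive root of $t(1+w-\tau+\tau at)=1$. The matrix $\bZ+w\ve_2\ve_2^\T$ has eigenvectors $(1,-\beta t)$ and $(\beta t,1)$, with eigenvalues $\tau(1-at)$ and $1+w+\tau at$. Using $\tau^q/\beta^2=a$, we obtain
\begin{align*}
h_\tau(w)=\frac{(1-t)^2(1-at)^{-q}+a(1+\tau at)^2(1+w+\tau at)^{-q}}{1+\tau at^2}.
\end{align*}
The right side is a smooth function of $(w,\tau,a)$ near $\tau=a=0$, where $t=1/(1+w)$. Hence $h_\tau$ tends to $h(w)=w^2/(1+w)^2$ in $C^3([0,5])$ as $\tau\to0$. It also does so uniformly on $[0,\infty)$, because $t\to1/(1+w)$ uniformly there.

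The function $h'(w)=2w/(1+w)^3\geq0$ has its unique maximum $8/27$ at $w=1/2$, where $h=1/9$ and $h'''<0$. So for small $\tau$, the maximum of $\abs{h_\tau'}$ on $[0,5]$ is attained at a single point $w_0$ near $1/2$, with $h_\tau'(w_0)>0$, $h_\tau''(w_0)=0$, and $h_\tau'''(w_0)<0$. Let $\vb=\vb_0/\sqrt{h_\tau'(w_0)}$, so that
\begin{align*}
\psi(y)=\frac{h_\tau(w_0+y)-h_\tau(w_0)}{h_\tau'(w_0)}.
\end{align*}
This has the required expansion, with $\kappa=-h_\tau'''(w_0)/(6h_\tau'(w_0))$. As $\tau\to0$, we have $\vb^\T\bF(0)\vb\to3/8<1/2$. For $w_0+y\leq5$ and $y\neq0$, the bound $\abs{\psi(y)}<\abs{y}$ follows by integrating $\psi'$. For $w_0+y>5$, we have $\abs{\psi(y)}\leq3+o(1)<4<y$. Fix a $\tau$ for which all of these statements hold.

Finally, $\vb^\T\bF'(0)\vb=1$, whereas $\tr\bF'(0)=-q\,\ve_2^\T(\bZ+w_0\ve_2\ve_2^\T)^{-q-1}\ve_2<0$. Thus $\bF'(0)$ has one eigenvalue of each sign, and it is negative on the line $\{\vd:\vb^\T\bF'(0)\vd=0\}$. Choose $\vd$ on this line with $\vd^\T\bF'(0)\vd=-\kappa$. It is independent of $\vb$ and gives the expansions of $\chi$ and $\omega$. Since $q$ and $\tau$ are rational, $h_\tau$ is an algebraic function. The point $w_0$ is an isolated zero of $h_\tau''$, so all the constants are algebraic. \qed

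\begin{thebibliography}{99}
\bibitem{darmwal2026} Y.~Darmwal and K.~Rajawat, ``Rank-one Riemannian subspace descent for nonlinear matrix equations,'' arXiv:2601.14933, 2026.
\bibitem{engwerda1993} J.~C. Engwerda, A.~C.~M. Ran, and A.~L. Rijkeboer, ``Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$,'' \emph{Linear Algebra Appl.}, vol.~186, 1993.
\bibitem{ferrante1996} A.~Ferrante and B.~C. Levy, ``Hermitian solutions of the equation $X=Q+NX^{-1}N^*$,'' \emph{Linear Algebra Appl.}, vol.~247, 1996.
\bibitem{guo1999} C.-H. Guo and P.~Lancaster, ``Iterative solution of two matrix equations,'' \emph{Math. Comp.}, vol.~68, 1999.
\bibitem{hasanov2005} V.~I. Hasanov, ``Positive definite solutions of the matrix equations $X\pm A^*X^{-q}A=Q$,'' \emph{Linear Algebra Appl.}, vol.~404, 2005.
\bibitem{cai2009} J.~Cai and G.~Chen, ``Some investigation on Hermitian positive definite solutions of the matrix equation $X^s+A^*X^{-t}A=Q$,'' \emph{Linear Algebra Appl.}, vol.~430, 2009.
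\bibitem{lim2009} Y.~Lim, ``Solving the nonlinear matrix equation $X=Q+\sum_{i=1}^mM_iX^{\delta_i}M_i^*$ via a contraction principle,'' \emph{Linear Algebra Appl.}, vol.~430, 2009.
\bibitem{zhang2005} Y.-H. Zhang, ``On Hermitian positive definite solutions of matrix equation $X-A^*X^{-2}A=I$,'' \emph{J. Comput. Math.}, vol.~23, 2005.
\bibitem{jia2009} Z.~Jia and M.~Wei, ``Solvability and sensitivity analysis of polynomial matrix equation $X^s+A^TX^tA=Q$,'' \emph{Appl. Math. Comput.}, vol.~209, 2009.
\bibitem{meng2016} J.~Meng and H.-M. Kim, ``The positive definite solution to a nonlinear matrix equation,'' \emph{Linear Multilinear Algebra}, vol.~64, 2016.
\bibitem{lanzon2008} A.~Lanzon, Y.~Feng, B.~D.~O. Anderson, and M.~Rotkowitz, ``Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
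\bibitem{blondel2000} V.~D. Blondel and J.~N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol.~36, 2000.
\bibitem{lancaster1995} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\bibitem{poljak1993} S.~Poljak and J.~Rohn, ``Checking robust nonsingularity is NP-hard,'' \emph{Math. Control Signals Systems}, vol.~6, 1993.
\bibitem{nemirovskii1993} A.~Nemirovskii, ``Several NP-hard problems arising in robust stability analysis,'' \emph{Math. Control Signals Systems}, vol.~6, 1993.
\bibitem{deligkas2022} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos, ``Pure-Circuit: Strong inapproximability for PPAD,'' in \emph{Proc. IEEE FOCS}, 2022, arXiv:2209.15149.
\bibitem{papadimitriou2021} C.~Papadimitriou and B.~Peng, ``Public goods games in directed networks,'' in \emph{Proc. ACM EC}, 2021, arXiv:2106.00718.
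\bibitem{hoppensteadt1997} F.~C. Hoppensteadt and E.~M. Izhikevich, \emph{Weakly Connected Neural Networks}. Springer, 1997.
\bibitem{bhatia1997} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{grotschel1988} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{papadimitriou1994} C.~H. Papadimitriou, ``On the complexity of the parity argument and other inefficient proofs of existence,'' \emph{J. Comput. System Sci.}, vol.~48, 1994.
\bibitem{etessami2010} K.~Etessami and M.~Yannakakis, ``On the complexity of Nash equilibria and other fixed points,'' \emph{SIAM J. Comput.}, vol.~39, 2010.
\bibitem{garey1979} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
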